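# Rounding onto overlapping marginals with near-linear error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution whose row and column sums are wrong by $\varepsilon$ in $\ell_1$ can be made exact by moving $O(\varepsilon)$ mass, whatever the dimension. This rounding lemma of Altschuler, Weed and Rigollet is a standard step in computational optimal transport. We ask what becomes of it when the prescribed marginals overlap, as they do in planar multi-index transport and in $k$-wise independence. For a fixed number of coordinates, and targets within a constant factor of a product measure, we show that moving $\varepsilon^{1-o(1)}$ mass suffices over alphabets of any size. For product targets on pairs of coordinates, $O(\varepsilon)$ suffices. In general it does not: even uniform targets can require moving $\varepsilon\exp(c\sqrt{\log(1/\varepsilon)})$ mass. The upper bound rests on hypergraph removal and the lower bound on Behrend's progression-free sets. An upper bound of the same shape as our lower bound would show that Behrend's construction is essentially optimal.

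## 1 Introduction

Iterative methods for optimal transport stop at a matrix whose marginals are only approximately correct. Altschuler, Weed and Rigollet [AWR17, Lemma 7] showed that such a matrix can be made feasible at an $\ell_1$ cost of at most twice its marginal error. Their near-linear running time depends on this constant being free of the dimension.

Many problems prescribe marginals that share coordinates. In planar three-index transport, all line sums of an $n\times n\times n$ array are given, and uniform line sums describe fractional Latin squares. In multistochastic transport [GKZ22], all $k$-dimensional marginals of an $m$-dimensional distribution are given, and product marginals describe $k$-wise independence. Is there a dimension-free rounding lemma for such constraints? The difficulty is that repairing one marginal now disturbs the others.

**Related work.** For disjoint marginals, the lemma of [AWR17] extends to any number of coordinates [LHCJ22] and to Wasserstein distances [EN22]. For overlapping marginals, Hoffman's theorem [Hof52] gives a linear bound whose constant depends on the dimension. Some restriction on the targets is to be expected, since planar three-index polytopes with arbitrary targets represent all rational polytopes [DO06].

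The closest work compares almost $k$-wise independence with exact $k$-wise independence. Alon, Goldreich and Mansour [AGM03] gave a linear bound for uniform bits, and O'Donnell and Zhao [OZ18] found the sharp dependence on the number of bits. Rubinfeld and Xie [RX13] treated larger alphabets and non-uniform marginals. Over an alphabet of size $n$, the bounds we know of lose a power of $n$. They therefore say nothing when the error is a small constant and $n$ is large.

**Our contribution.** Consider any pattern of overlaps on a fixed number of coordinates, with targets comparable to a product measure. We prove that marginal error $\varepsilon$ can be repaired at cost $\varepsilon^{1-o(1)}$, independently of the alphabets. For uniform targets the cost is also at most $n^{o(1)}\varepsilon$. We then show that neither $o(1)$ can be removed, or even replaced by a polylogarithmic factor. The upper bounds follow from a moment inequality for nonnegative sums of functions of few coordinates, which may be useful elsewhere.

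**Notation.** Let $X=X_1\times\dots\times X_m$ be finite, and let $\mu$ be a product probability measure on $X$ with full support. Let $\mathcal H$ be a nonempty family of subsets of $[m]$, called *faces*, that is closed under taking subsets. We write $F_T$ for the marginal of a measure $F$ on the coordinates $x_T$, and $|F|$ for its total mass. The targets are the marginals of a probability measure $\nu$. For a probability measure $F$, set
$$\mathcal U=\{G\ge0: G_T=\nu_T\ \ \forall T\in\mathcal H\},\qquad \operatorname{err}(F)=\sum_{T\in\mathcal H}\|F_T-\nu_T\|_1,\qquad \operatorname{dist}(F)=\min_{G\in\mathcal U}\|F-G\|_1 .$$

For functions, $\mathbb E$ and $\|\cdot\|_r$ refer to $\mu$ unless another measure is named. We write $g_-=\max(-g,0)$ and $N=2^m$. Let $V$ be the span of the functions of $x_T$, $T\in\mathcal H$. Thus $\mathbb E_Gp=\mathbb E_\nu p$ for $p\in V$ and $G\in\mathcal U$.

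Let $E_i$ average over the $i$th coordinate under $\mu$. Every $p\in V$ has the Hoeffding decomposition
$$p=\sum_{T\in\mathcal H}p^T,\qquad p^T=\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i\,p=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\mathbb E[p\mid x_S]. \tag{1}$$
In particular $\|p^T\|_r\le N\|p\|_r$.

## 2 Rounding with near-linear error

We assume throughout that
$$\mu/D\le\nu\le D\mu \tag{2}$$
for some $D\ge1$. The proof of our main theorem appears in Section 4, after the necessary moment inequality.

**Theorem 1.** *For every $\gamma\in(0,1)$ there is $C=C(m,D,\gamma)$ such that every probability measure $F$ satisfies*
$$\operatorname{dist}(F)\le C\operatorname{err}(F)^{1-\gamma}.$$
*If $\mu$ is uniform on $[n]^m$, then also $\operatorname{dist}(F)\le Cn^{\gamma}\operatorname{err}(F)$.*

**Remark 1.** Without an assumption such as (2), no dimension-free statement holds. Let $\nu$ and $F$ be uniform on the nonnegative integer triples with sum $n$ and $n-1$, respectively. Their pair marginals differ by $4/(n+2)$. Pair marginals determine the mean and variance of $x_1+x_2+x_3$, so this sum equals $n$ almost surely under every $G\in\mathcal U$. Hence $\operatorname{dist}(F)=2$.

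For pairs, and so for fractional Latin squares, the error is linear.

**Theorem 2.** *If $\nu=\mu$ and every face has at most two elements, then $\operatorname{dist}(F)\le 6m\operatorname{err}(F)$.*

For larger faces this fails. The *planar problem* is the case where $\nu=\mu$ is uniform on $[n]^m$ and every proper subset of $[m]$ is a face. Let $d_m(\varepsilon)$ be the supremum of $\operatorname{dist}(F)$ in this problem over all $n$ and all $F$ with $\operatorname{err}(F)\le\varepsilon$.

For a prime $q$, call a subset of $\mathbb Z_q$ *progression-free* if it contains no nonconstant three-term arithmetic progression. Let $r_3(q)$ be the largest size of such a set, and let $\chi(q)$ be the least number of such sets that partition $\mathbb Z_q$. Covering by random translates, together with Behrend's theorem [Beh46], gives
$$\chi(q)\le 1+\frac{q\log q}{r_3(q)}\le e^{O(\sqrt{\log q})}. \tag{3}$$

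**Theorem 3.** *Let $m\ge126$. There are $C,c>0$ such that, for every large prime $q$, the planar problem with $n=7^{14}q^6$ admits a probability measure $F$ with*
$$\operatorname{err}(F)\le C/q,\qquad \operatorname{dist}(F)\ge c\,q^{-1+c/\log\chi(q)} .$$

Combining Theorems 1 and 3 with (3) and Bertrand's postulate, we obtain for $m\ge126$ and $\varepsilon\to0$
$$\varepsilon\, e^{c\sqrt{\log(1/\varepsilon)}}\ \le\ d_m(\varepsilon)\ \le\ \varepsilon^{1-o(1)} .$$
Likewise, the best constant in a linear bound is at most $n^{o(1)}$, and is at least $e^{c\sqrt{\log n}}$ for infinitely many $n$.

We do not determine the $o(1)$, and our constants inherit the very poor bounds of hypergraph removal. Theorem 3 and (3) immediately explain why the gap is hard to close.

**Corollary 1.** *If $d_{126}(\varepsilon)\le\varepsilon\exp(O(\log^b(1/\varepsilon)))$ for some $0<b<1$, then $r_3(q)\le q\exp(-c\log^{1-b}q)$ for some $c>0$ and all large primes $q$.*

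The first bounds of this shape in Roth's theorem are due to Kelley and Meka [KM23]. The case $b=1/2$ would match Behrend's construction, and to our knowledge it is open. We also leave open whether $d_m$ is linear for $4\le m<126$.

**Remark 2.** For $\nu=\mu$ uniform on $[n]^m$ and fixed $m$, standard tools compute a point of $\mathcal U$ within $\operatorname{dist}(F)+\delta$ of $F$ in time $n^m\delta^{-2}\operatorname{polylog}(n/\delta)$. See Appendix A.3.

**Remark 3.** Fix $m$ and $k$. By Theorem 1, a distribution on $[n]^m$ that is $\delta$-far from being $k$-wise uniform has a $k$-dimensional marginal that is $\delta^{1+o(1)}$-far from uniform. Uniformity on $M$ points can be tested to accuracy $\delta$ with $\Theta(\sqrt M/\delta^2)$ samples [VV17]. So $k$-wise uniformity can be tested with $O(n^{k/2}\delta^{-2-o(1)})$ samples. This is optimal up to the $o(1)$, since one can append independent uniform coordinates to a distribution on $[n]^k$.

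## 3 Moments of nonnegative sums

A measure $G\in\mathcal U$ gives the correct mean to each $p\in V$. It need not do so for powers of $p$, which involve unions of faces. Nevertheless, a nonnegative $p$ cannot hide its large values from $G$.

**Theorem 4.** *For every $r>1$ there is $C=C(m,D,r)$ such that, for all $G\in\mathcal U$ and all nonnegative $p\in V$,*
$$\|p\|_{L^r(\mu)}\le C\,\|p\|_{L^r(G)} .$$

Constants in this section may depend on $m$, $D$ and $r$, but never on the alphabets.

### 3.1 The classical removal lemma

We use the hypergraph removal lemma of Gowers [Gow07] and of Nagle, Rödl, Schacht and Skokan [NRS06, RS04], in the following form.

**Proposition 1** ([Tao06, Theorem 1.13])**.** *For every $l$ and $\eta>0$ there is $\delta>0$ with the following property. Give a product of $l$ nonempty finite sets the uniform measure. Let $e$ range over a family of subsets of $[l]$ of equal size, and let $A_e$ be an event depending only on $x_e$. If $\bigcap A_e$ has measure at most $\delta$, then there are events $A_e'$, depending only on $x_e$, such that $\bigcap A'_e=\emptyset$ and each $A_e\setminus A_e'$ has measure at most $\eta$.*

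The next lemma is a routine consequence, proved in the Appendix.

**Lemma 1.** *For every $\eta>0$ there is $\delta>0$ with the following property. Let $\pi$ be a product probability measure on at most $m$ finite coordinates. Let $e$ range over any family of sets of coordinates, and let $A_e$ depend only on $x_e$. Let $Q$ be a probability measure with $Q_e\le D^2\pi_e$ for each $e$. If $\pi(\bigcap A_e)\le\delta$, then $Q(\bigcap A_e)\le\eta$.*

### 3.2 A sparse removal lemma for sums

Large values of a function are rare, so the absolute error $\eta$ in Lemma 1 is too crude for our purpose. For sums, we can make the error proportional to the probability that a summand is nonzero.

**Lemma 2.** *For every integer $K\ge1$ and $\eta>0$ there is $C$ with the following property. Let $a=\sum_{T\in\mathcal H}a_T(x_T)$, where each $a_T$ takes integer values in $[-K,K]$, and put $\alpha=\sum_T\mu(a_T\ne0)$. Then for all $b\ge0$ and $G\in\mathcal U$,*
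$$G(a<-Nb)\le\eta\,\alpha+C\,\mu(a<-b).$$

*Proof.* Fix $\eta'\in(0,1)$. We choose $1=\theta_m>\dots>\theta_0>0$ and $\delta_m,\dots,\delta_0>0$ recursively.

Let $S$ be a face of size $j$, and fix $x_S$. By (2), the conditional law $G(\cdot\mid x_S)$ has marginal at most $D^2\mu_{T\setminus S}$ on $T\setminus S$, for each face $T\supseteq S$. An event determined by the values $(a_T)_{T\supseteq S}$ is a union of at most $(2K+1)^N$ intersections of the kind in Lemma 1. So, given $\theta_j$, there is $\delta_j$ such that every such event $\mathcal E$ satisfies
$$\mu(\mathcal E\mid x_S)\le\delta_j\quad\Longrightarrow\quad G(\mathcal E\mid x_S)\le\eta'\theta_j. \tag{4}$$
Set $\theta_{j-1}=\min\{\eta'\theta_j^2,\ \delta_j/(2N)\}$.

Let $h=\sum_T\mathbf 1\{a_T\neq0\}$ and $h_S=\mathbb E[h\mid x_S]$. Call a face $S$ *hot* at $x$ if $h_S\ge\theta_{|S|}$, and call it a *core* if it is a minimal hot face. Both properties depend only on $x_S$. By Markov's inequality, $\mu(S\text{ is hot})\le\alpha/\theta_{|S|}$. Every face $T$ with $a_T\ne0$ is hot, and so contains a core.

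We first show that two cores rarely lie in one face. Suppose $S\neq S'$ are cores and $S\cup S'\in\mathcal H$. Then $I=S\cap S'$ is a proper subset of both, so it is not hot. Given $x_I$, the events that $S$ and $S'$ are hot are independent under $\mu$, and each has probability at most $h_I/\theta_{|I|+1}$. The $\mu$-probability that both are cores is therefore at most
$$\theta_{|I|+1}^{-2}\,\mathbb E\big[h_I^2\,\mathbf 1\{h_I<\theta_{|I|}\}\big]\le\eta'\alpha .$$
This event depends only on the face $S\cup S'$. Hence, outside a set of $G$-probability $N^2D\eta'\alpha$, each face with $a_T\ne0$ contains exactly one core, and
$$a=\sum_{S\text{ a core}}\varphi_S,\qquad\text{where }\ \varphi_S=\sum_{T\supseteq S}a_T .$$
If in addition $a<-Nb$, then some core $S$ has $\varphi_S<-b$.

Now fix $x_S$ such that $S$ is a core, and let $j=|S|$. If $T\not\supseteq S$, then $S\cap T$ is not hot, so $\mu(a_T\ne0\mid x_S)\le h_{S\cap T}<\theta_{j-1}$. It follows that
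$$\mu(\varphi_S<-b\mid x_S)\le\mu(a<-b\mid x_S)+\delta_j/2 .$$
By (4),
$$G(\varphi_S<-b\mid x_S)\le\eta'\theta_j+(2/\delta_j)\,\mu(a<-b\mid x_S).$$
Integrate over these $x_S$ against $G_S\le D\mu_S$, and sum over $S$. We obtain
$$G(a<-Nb)\le(N^2+N)D\eta'\alpha+\frac{2ND}{\min_j\delta_j}\,\mu(a<-b).$$
Taking $\eta'$ small completes the proof. ∎

We now integrate this estimate over scales, as in the good-$\lambda$ method of Burkholder and Gundy [BG70].

**Lemma 3.** *For every $\eta>0$ there is $C$ such that, for all $g\in V$ and $G\in\mathcal U$,*
$$\|g_-\|_{L^r(G)}\le\eta\,\|g\|_r+C\,\|g_-\|_r .$$

*Proof.* Fix an integer $K\ge1$ and $\eta'>0$. For $t>0$, let $\alpha(t)=\sum_T\mu(|g^T|\ge t)$. If $|g^T|\le Kt$, let $a_T$ be $g^T/t$ rounded toward zero. Otherwise let $a_T=NK$.

Where the second case occurs for some $T$, we have $a\ge0$. Elsewhere $|a-g/t|\le N$. Lemma 2, applied with the bound $NK$ and with $b=2N$, therefore gives
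$$G(g<-3N^2t)\le D\,\alpha(Kt)+\eta'\alpha(t)+C\,\mu(g<-t),$$
where $C$ does not depend on $t$. Integrating against $rt^{r-1}dt$ yields
$$(3N^2)^{-r}\|g_-\|^r_{L^r(G)}\le(DK^{-r}+\eta')\sum_T\|g^T\|_r^r+C\|g_-\|_r^r .$$
Since $\|g^T\|_r\le N\|g\|_r$, it suffices to take $K$ large and $\eta'$ small. ∎

### 3.3 Proof of the moment inequality

Let $p\in V$ be nonnegative with $\|p\|_r=1$, and put $\beta=\|p\|_{L^r(G)}$. We must bound $\beta$ from below. For a face $S$ and $K\ge1$, define
$$\bar p_S=\mathbb E[p\mid x_S],\qquad f_S=\mathbb E[p^r\mid x_S],\qquad B(S,K)=\{x_S: f_I\le f_S/K\ \text{ for all } I\subsetneq S\}.$$

**Lemma 4.** *For every $\eta>0$ there is $K$, independent of $p$, $G$ and $S$, such that $\|\bar p_S\mathbf 1_{B(S,K)}\|_r\le\eta+D^3\beta$.*

*Proof.* Write $B=B(S,K)$ and set
$$\varphi=\mathbf 1_B\prod_{i\in S}(I-E_i)\,p=\mathbf 1_B\sum_{T\supseteq S}p^T,\qquad u=\mathbf 1_Bp-\varphi,\qquad g=p-\varphi\in V .$$
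Expanding the product shows that $u$ is a signed sum of the functions $\mathbf 1_B\prod_{i\in S\setminus I}E_i\,p$ over $I\subsetneq S$. By Jensen's inequality, each of these has conditional $r$th moment at most $\mathbf 1_Bf_I\le f_S/K$ given $x_S$. Hence $\|u\|_r\le NK^{-1/r}$.

The function $g$ equals $u$ on $B$ and equals $p\ge0$ elsewhere. So $\|g_-\|_r\le NK^{-1/r}$ and $\|g\|_r\le1+N$. By Lemma 3, $\|g_-\|_{L^r(G)}\to0$ uniformly as $K\to\infty$.

Every term of $\varphi$ depends on a face containing $S$, so $\mathbb E_\nu[\varphi\mid x_S]=\mathbb E_G[\varphi\mid x_S]$. Since $\varphi\le p+g_-$,
$$\mathbf 1_B\,\mathbb E_\nu[p\mid x_S]\le\mathbb E_G[p+g_-\mid x_S]+\mathbb E_\nu[\,|u|\mid x_S].$$
Nonnegativity of $p$ and (2) give $\bar p_S\le D^2\,\mathbb E_\nu[p\mid x_S]$. Taking norms with respect to $\nu_S=G_S$, we conclude that
$$\|\bar p_S\mathbf 1_B\|_r\le D^3\big(\beta+\|g_-\|_{L^r(G)}+D\|u\|_r\big).$$
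The claim follows for large $K$. ∎

*Proof of Theorem 4.* Let $\eta=N^{-2r-1}/2$ and $M_m=1$. Given $M_j$, let $K_j$ be the constant of Lemma 4 for accuracy $\eta/M_j$, and set $M_{j-1}=K_jM_j$. Write $B_S=B(S,K_{|S|})$.

Fix a face $T$ and a point $x$, and let $S\subseteq T$ maximize $M_{|S|}f_S$. Then $x_S\in B_S$ and $\bar p_T^{\,r}\le f_T\le M_{|S|}f_S$. Therefore, at every point,
$$\bar p_T^{\,r}\le\sum_{S\subseteq T}M_{|S|}\,\bar p_T\,f_S^{1-1/r}\,\mathbf 1_{B_S}.$$
Take expectations. In the term indexed by $S$, conditioning on $x_S$ replaces $\bar p_T$ by $\bar p_S$. Hölder's inequality and $\mathbb Ef_S=1$ then give
$$\|\bar p_T\|_r^r\le\sum_{S\subseteq T}M_{|S|}\,\|\bar p_S\mathbf 1_{B_S}\|_r\le N(\eta+M_0D^3\beta).$$
By (1), some face $T$ has $\|\bar p_T\|_r\ge N^{-2}$. Hence $\beta\ge\eta/(M_0D^3)$. ∎

## 4 Proofs of Theorems 1 and 2

The link with Section 3 is linear programming duality, which is also the starting point of [OZ18]. The proof of the next lemma is in the Appendix.

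**Lemma 5.** *For every probability measure $F$,*
$$\tfrac12\operatorname{dist}(F)=\max_{p\in V,\ p\ge0}\big\{\mathbb E_F\min(p,1)-\mathbb E_\nu p\big\}.$$
*Every maximizer satisfies $p\le1$ on the support of some $G\in\mathcal U$.*

*Proof of Theorem 1.* Let $p$ be a maximizer and put $\varepsilon=\operatorname{err}(F)$. By Theorem 4, $\|p\|_r\le C(m,D,r)$ for every $r>1$.

As in [AWR17], we first remove excess mass. On the support of $F$, let
$$F'(x)=F(x)\min_{T\in\mathcal H}\frac{\nu_T(x_T)}{F_T(x_T)} .$$
The empty face ensures that $F'\le F$. Moreover $F'_T\le\nu_T$ for all faces, and $\delta:=1-|F'|\le\min(\varepsilon,1)$. Each measure $\nu_T-F_T'$ is nonnegative, has mass $\delta$, and is at most $D\mu_T$. By Hölder's inequality,
$$\tfrac12\operatorname{dist}(F)\le\delta+\sum_{T\in\mathcal H}\int|p^T|\,d(\nu_T-F'_T)\le\delta+N^2D\,\|p\|_r\,\delta^{1-1/r}.$$
Taking $r=1/\gamma$ proves the first claim.

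If $\mu$ is uniform on $[n]^m$, then $\|p\|_\infty\le n^{m/r}\|p\|_r$. Since $\frac12\operatorname{dist}(F)\le\mathbb E_Fp-\mathbb E_\nu p\le N\|p\|_\infty\,\varepsilon$, taking $r=m/\gamma$ proves the second claim. ∎

*Proof of Theorem 2.* Let $p$ and $G$ be as in Lemma 5, so that $0\le\mathbb Ep=\mathbb E_Gp\le1$. Since $E_ip\ge0$, on the support of $G$ we have
$$p^{\{i\}}+\sum_{j\ne i}p^{\{i,j\}}=p-E_ip\le1. \tag{5}$$
Each pair term has conditional mean zero under $G$ given $x_i$, so $p^{\{i\}}\le1$. From $p\ge0$ and (1) we then get $p^{\{i\}}\ge-1$ and $p^{\{i,j\}}\ge-3$.

If $\{i,j\}$ is a face, every value of $(x_i,x_j)$ occurs in the support of $G$. So (5) gives $p^{\{i,j\}}\le2+3(m-2)$. All components are thus bounded by $3m$ in absolute value, and $\frac12\operatorname{dist}(F)\le\mathbb E_Fp-\mathbb Ep\le3m\operatorname{err}(F)$. ∎

## 5 Linear error is impossible

By Lemma 5, it suffices to find $F$ and a nonnegative $p\in V$ such that $p\le1$ on the support of $F$ and $\mathbb E_Fp-\mathbb Ep$ is much larger than $\operatorname{err}(F)$. We arrange the terms of $p$ in a tree, with sizes that grow geometrically toward the root. On the support of $F$, terms at consecutive depths cancel. A small excess of mass at the root then changes the mean of $p$ by a much larger amount.

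We first work with a convenient family of faces. Let $q$ be a large prime and let $Y=\mathbb Z_q^3\times\mathbb Z_7^7$, with points $(u,z)$ and uniform probability measure $\mu_Y$. A *window* consists of two $u$-coordinates and two $z$-coordinates. For signed measures on $Y$, write $\alpha\equiv\alpha'$ if their marginals agree on all $63$ windows.

Let $X=Y\times Y$, with $\nu=\mu$ uniform. A maximal face consists of all coordinates of one factor and a window of the other, so there are $126$ of them. Viewed as a matrix, a signed measure on $X$ has zero marginals on all faces exactly when each of its rows and columns is $\equiv0$.

**Proposition 2.** *There is an absolute constant $C_0$ such that the following holds for large $q$, with $J=\lfloor\log q/(3\log(C_0\chi(q)))\rfloor$. Some probability measure $F$ on $Y\times Y$ has $\|F_T-\mu_T\|_1\le4/q$ for every face $T$, and $\operatorname{dist}(F)\ge(7/6)^J/q$.*

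By (3), $J\ge1$ for large $q$.

### 5.1 Three ingredients

**Planes.** Let $s(u)=u_1+u_2+u_3$ and $P_s=\{u:s(u)=s\}$. The uniform distribution on a plane $P_s$ has uniform pair marginals. For $\sigma\ne0$, let $S_i$ shift the coordinate $u_i$ by $\sigma$, and put
$$L_\sigma=I-(I-S_1)(I-S_2)(I-S_3).$$
This is the octahedral move familiar from design theory. If a signed measure $t$ lives on $P_s$, then $L_\sigma t$ has the same pair marginals as $t$ and lives on $P_{s+\sigma}\cup P_{s+2\sigma}\cup P_{s+3\sigma}$. Its entries are at most $3\|t\|_\infty$ in absolute value.

**Cells.** Let $\xi(u)=u_1+2u_2+3u_3$. A *cell* is a nonempty set $E=\{u\in P_s:\xi(u)\in B\}$ with $B$ progression-free. Following Chandra, Furst and Lipton [CFL83], consider the three tests
$$\xi(u)-i\,(s(u)-s)\in B,\qquad i=1,2,3 .$$
Test $i$ does not depend on $u_i$. Let $\operatorname{fail}_E(u)$ be the number of tests that fail. The three tested values form a progression, so $\operatorname{fail}_E(u)=0$ if and only if $u\in E$. On any other plane, $\operatorname{fail}_E$ is a function of $\xi(u)$ with values in $\{1,2,3\}$.

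**Agreements.** For $\zeta\in\mathbb Z_7^7$, let $w_\zeta(z)=\#\{i:z_i=\zeta_i\}$. Define $\omega_\zeta$ by spreading the masses $\frac37,\frac17,\frac37$ uniformly over the sets $\{w_\zeta=0\}$, $\{w_\zeta=1\}$ and $\{w_\zeta=2\}$. Define the signed measure $\omega'_\zeta$ in the same way from the masses $15,-35,21$.

Masses $m_0,m_1,m_2$ give weight $(m_1+2m_2)/7$ to agreement in one given coordinate, and weight $m_2/21$ to agreement in two. Hence $\omega_\zeta$ has uniform pair marginals, and $\omega'_\zeta$ has the pair marginals of the point mass $\delta_\zeta$. Moreover $|\omega'_\zeta|\le245\,\omega_\zeta$.

### 5.2 The tree and the function $p$

Let $K=14\cdot7^7$. We build a tree of distinct planes, of depths $0,\dots,J$, each partitioned into cells. A *box* is a set $E\times\{\zeta\}\subseteq Y$, where $E$ is one of these cells and $\zeta\in\mathbb Z_7^7$.

Each plane of positive depth has a *special value* $z^*\in\mathbb Z_7^7$ and a *target*, which is a box at the previous depth. Its boxes $E\times\{z^*\}$ are *active* and inherit the target. All other boxes are *passive*.

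The root is $P_0$. We partition it according to the colour of $\xi(u)$ in a fixed progression-free colouring with $\chi(q)$ colours.

Let $A$ be a box of depth $j<J$. If $A$ is active, write its target as $E^\circ\times\{\zeta^\circ\}$ with $E^\circ\subseteq P_{s^\circ}$. If $A$ is passive, set $s^\circ=0$ and $\zeta^\circ=0$. For each $z$ with $w_{\zeta^\circ}(z)\le2$, do the following.

1. Choose a set $\Sigma(A,z)$ of $K$ nonzero shifts such that the $3K$ planes $P_{s^\circ+l\sigma}$, for $l\in\{1,2,3\}$ and $\sigma\in\Sigma(A,z)$, are distinct and not yet in the tree.
2. Add these planes at depth $j+1$, with target $A$ and special value $z$.
3. Partition each of them by the colour of $\xi(u)$ and, if $A$ is active, also by the value of $\operatorname{fail}_{E^\circ}(u)$.

Each plane has at most $3\chi(q)$ cells, and so produces $O(\chi(q))$ new planes. For a suitable $C_0$, the total number of planes is $M\le(C_0\chi(q))^J\le q^{1/3}$. A plane already in the tree excludes at most three shifts, so step 1 can always be carried out greedily.

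For each box $A=E\times\{\zeta\}$, fix an index $i\in[7]$. If $A$ is passive and its plane has a special value $z^*$, choose $i$ with $\zeta_i\ne z_i^*$. Define
$$\phi_A(u,z)=w_\zeta(z)\big(\operatorname{fail}_E(u)-\mathbf 1\{z_i=\zeta_i\}\big).$$
This is a sum of functions of windows. It lies in $[-7,21]$ and equals $-7$ on $A$. It is negative only if $u\in E$ and $z_i=\zeta_i$. By the choice of $i$, such a point lies either in $A$ or in a passive box of the same depth.

Let $W_j=\frac14(7/6)^{J-j}$. For a box $A$ of depth $j$, define a function $\psi_A$ on $Y$ by
$$\psi_A=\begin{cases}W_j&\text{if $A$ is passive},\\ (v_A/7)\,\phi_{A^\circ}&\text{if $A$ is active with target }A^\circ,\end{cases}$$
where $v_A$ is the value of $\psi_{A^\circ}$ on $A$.

We check by induction that $v_A$ is well defined and lies in $[0,W_{j-1}]$. This is clear if $A^\circ$ is passive. If $A^\circ$ is active with target $A^{\circ\circ}$, the construction makes $\phi_{A^{\circ\circ}}$ constant on $A$, with a value in $[0,6]$. So $0\le v_A\le\frac67W_{j-2}=W_{j-1}$.

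Call a point of $Y$ *inner* if it lies in a box of depth less than $J$, a *leaf* if it lies in a box of depth $J$, and *free* otherwise. Put $\psi_x=\psi_A$ for $x\in A$, and $\psi_x=0$ for free $x$. Finally, set
$$p(x,y)=\psi_x(y)+\psi_y(x).$$

**Lemma 6.** *The function $p$ belongs to $V$ and is nonnegative. It vanishes when $x$ lies in an active box and $y$ lies in its target. It is at most $1$ when one argument is free and the other is not inner.*

*Proof.* Each $\psi_x$ is a sum of functions of windows, so $p\in V$. If $x\in A$ is active and $y\in A^\circ$, then $p(x,y)=-v_A+v_A=0$. In every other case where $\psi_x(y)<0$, the point $x$ lies in an active box $A$ of some depth $j$, and $y$ lies in a passive box of depth $j-1$. Then $p(x,y)\ge-v_A+W_{j-1}\ge0$. By symmetry, $p\ge0$ everywhere. For a leaf $x$ we have $\psi_x\le3W_{J-1}<1$, which gives the last claim. ∎

### 5.3 The measure $F$

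Let $c(x)=2$ at depth $0$ and $c(x)=1$ at the other depths. Put $\tau=1/(Kq^2)$.

**Lemma 7.** *There is a symmetric matrix $\Lambda$ on $Y\times Y$, with entries in $[0,\tau]$, such that $\Lambda(x,\cdot)\equiv c(x)\mu_Y$ for every inner $x$. An entry of $\Lambda$ is nonzero only if one index lies in an active box and the other lies in its target.*

*Proof.* We define the entries in order of depth. Let $x\in A$ have depth $j<J$. The part of its row that is already defined is $t\otimes\delta_{\zeta^\circ}$, where $t$ lives on $P_{s^\circ}$ and $0\le t\le\tau$. If $A$ is passive, then $t=0$.

For each $z$ with $w_{\zeta^\circ}(z)\le2$, let $U_z$ be the uniform distribution on the $3K$ planes created for $(A,z)$. Its nonzero entries equal $\tau/3$. Complete the row of $x$, and symmetrically its column, by adding
$$\sum_z\Big(c(x)\,\omega_{\zeta^\circ}(z)\,U_z-\frac{\omega'_{\zeta^\circ}(z)}{K}\sum_{\sigma\in\Sigma(A,z)}L_\sigma t\Big)\otimes\delta_z .$$
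These entries lie in active boxes with target $A$. The second term has entries of absolute value at most $245\,\omega_{\zeta^\circ}(z)\cdot3\tau/K\le\omega_{\zeta^\circ}(z)\,\tau/3$, so all new entries lie in $[0,\tau]$. The first terms sum to a measure $\equiv c(x)\mu_Y$. The second terms sum to a measure $\equiv-t\otimes\delta_{\zeta^\circ}$. ∎

It remains to correct the other rows and columns without touching the inner ones.

*Proof of Proposition 2.* Let $\lambda=1/|Y|$, and let $\rho$ be the uniform distribution on the free points. Then $\rho\equiv\mu_Y$, and $\lambda\le\rho\le2\lambda$ on the free points. Let $\kappa$ be the measure with $\kappa(x)=\lambda c(x)$ on the boxes and zero elsewhere. Define
$$F_0=\kappa\otimes\rho+\rho\otimes\kappa+(1-2|\kappa|)\,\rho\otimes\rho .$$
If $c$ were identically $1$, every row and column of $F_0$ would be $\equiv\lambda\mu_Y$, and $F_0$ would lie in $\mathcal U$. Doubling the root adds
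$$\tfrac1q\big[(\pi-\rho)\otimes\rho+\rho\otimes(\pi-\rho)\big],$$
where $\pi$ is uniform on the points of depth $0$. Consequently
$$\|(F_0)_T-\mu_T\|_1\le4/q\ \text{ for all faces }T,\qquad\mathbb E_{F_0}p-\mathbb Ep=2W_0/q. \tag{6}$$

We now change $F_0$ without changing its marginals. Let $\kappa_{\rm in}$ and $\kappa_{\rm leaf}$ be the restrictions of $\kappa$ to the inner points and the leaves, and put
$$\Delta=\lambda\Lambda-\kappa_{\rm in}\otimes\rho-\rho\otimes\kappa_{\rm in}.$$
By Lemma 7, every inner row and column of $\Delta$ is $\equiv0$.

Define a linear map $R$ on signed measures on $Y$ as follows. It fixes $\delta_y$ if $y$ is not inner. For an inner point $(u,z)$, it sends $\delta_{(u,z)}$ to the average of $L_\sigma\delta_u\otimes\delta_z$ over those $\sigma$ for which none of the planes $P_{s(u)+l\sigma}$, $l=1,2,3$, is in the tree. There are at least $q-3M\ge q/2$ such shifts.

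For every $\alpha$, the measure $R\alpha$ vanishes on the inner points and satisfies $R\alpha\equiv\alpha$. Each of the seven terms of $L_\sigma$ carries a given plane to another given plane for at most one $\sigma$. Therefore
$$\|R\alpha\|_\infty\le14\|\alpha\|_\infty/q\quad\text{if $\alpha$ lives over a single inner plane.} \tag{7}$$

Set
$$F=F_0+\Delta-(R\otimes R)\Delta .$$
The inner rows of $(R\otimes R)\Delta$ vanish. Any other row $x$ is $\equiv\Delta(x,\cdot)$ plus a combination of inner rows of $\Delta$, and hence is $\equiv\Delta(x,\cdot)$. The same holds for columns. So $F$ and $F_0$ have the same marginals on all faces.

To see that $F\ge0$, write
$$F=\lambda\Lambda+\kappa_{\rm leaf}\otimes\rho+\rho\otimes\kappa_{\rm leaf}+(1-2|\kappa|)\,\rho\otimes\rho-(R\otimes R)\Delta .$$
The last term is nonzero only where one index is free and the other is not inner. There are two cases.

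- At a leaf and a free point, (7) bounds it by $14\lambda\tau/q=\lambda^2$, by the choice of $K$. The other terms contribute at least $\lambda^2$.
- At two free points, (7) bounds it by $\lambda\tau(14M/q)^2+O(\lambda^2M/q)$. This is $o(\lambda^2)$, since $M\le q^{1/3}$. The other terms contribute at least $\lambda^2/2$.

Thus $F$ is a probability measure. By Lemmas 6 and 7, $p\le1$ on its support. Lemma 5 and (6) now give $\operatorname{dist}(F)\ge4W_0/q=(7/6)^J/q$. ∎

### 5.4 Proof of Theorem 3

We pass to the planar problem by additive secret sharing, as in [ISN87]. List the maximal faces above as $T_1,\dots,T_m$, with repetitions if $m>126$. Each of the $20$ coordinates of $Y\times Y$ is missed by some $T_i$.

Draw a point from the measure $F$ of Proposition 2. Independently for each coordinate $v$, write its value as a uniformly random sum of shares indexed by $\{i:v\notin T_i\}$. Define a new variable $\tilde x_i\in Y\times Y$ whose entry $v$ is the $i$th share if $v\notin T_i$, and is independent and uniform otherwise. Let $\tilde F$ be the law of $(\tilde x_1,\dots,\tilde x_m)$. The alphabet has size $|Y|^2=7^{14}q^6$.

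If $\tilde x_i$ is omitted, the remaining shares of each $v\notin T_i$ are independent and uniform. So the law of the remaining variables is the image of $F_{T_i}$ under a Markov kernel that sends $\mu_{T_i}$ to the uniform distribution. Hence $\operatorname{err}(\tilde F)\le2^m\cdot4/q$.

Conversely, summing shares recovers the coordinates in $T_i$ without reading $\tilde x_i$. This map sends $\tilde F$ to $F$, and sends every feasible point of the planar problem into $\mathcal U$. It does not increase $\ell_1$ distances. Therefore
$$\operatorname{dist}(\tilde F)\ge(7/6)^J/q\ge c\,q^{-1+c/\log\chi(q)}.\qquad∎$$

## Appendix A: Omitted proofs

### A.1 Proof of Lemma 1

Replace each factor of $\pi$ by a rational probability measure within a factor $2$ of it. Split its points into atoms of equal mass, and lift $Q$ by choosing atoms independently and uniformly. The intersection now has uniform measure at most $N\delta$, and each $Q_e$ is at most $ND^2$ times the uniform measure.

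Pad each $e$ with its own one-point coordinates so that all the sets have size $m+1$. Apply Proposition 1 with accuracy $\eta/(N^2D^2)$. Since $\bigcap A_e\subseteq\bigcup(A_e\setminus A'_e)$, a union bound over at most $N$ sets gives $Q(\bigcap A_e)\le\eta$. ∎

### A.2 Proof of Lemma 5

The quantity $1-\frac12\operatorname{dist}(F)$ is the value of the linear program
$$\max\big\{|H|:\ 0\le H\le F,\ \ H'\ge0,\ \ (H+H')_T=\nu_T\ \ \forall T\in\mathcal H\big\}. \tag{8}$$
Its dual minimizes $\mathbb E_Fa+\mathbb E_\nu p$ over $a\ge0$ and $p\in V$, subject to $p\ge0$ and $a+p\ge1$. Taking $a=1-\min(p,1)$ gives the formula.

If $p$ is a maximizer and $G\in\mathcal U$ is nearest to $F$, then
$$\tfrac12\|F-G\|_1\ge\mathbb E_F\min(p,1)-\mathbb E_G\min(p,1)\ge\mathbb E_F\min(p,1)-\mathbb E_Gp=\tfrac12\|F-G\|_1 .$$
Equality holds throughout, so $p\le1$ on the support of $G$. ∎

### A.3 Details for Remark 2

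For a guess $\theta$, add the constraint $|H|\ge1-\theta$ to (8). The result is a system of $O(n^m)$ packing and covering constraints in which each variable appears $O(1)$ times. In time $O(n^m\delta^{-2}\log n)$, Young's algorithm [You01] either reports infeasibility or satisfies every constraint up to a factor $1\pm\delta$. Bisection on $\theta$ produces $Q=H+H'$ with $\|Q-F\|_1\le\operatorname{dist}(F)+O(\delta)$.

Let $e=dQ/d\mu-1$ and $e'=\sum_{T\in\mathcal H}e^T$. Since $|\mathbb E[e\mid x_T]|\le\delta$ on every face, the formula for the components in (1) gives $|e'|\le N^2\delta$. The measure
$$\frac{Q+(N^2\delta-e')\mu}{1+N^2\delta}$$
therefore lies in $\mathcal U$. It is within $O(\delta)$ of $Q$ and takes $O(n^m)$ time to compute. Rescaling $\delta$ gives the claim.
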